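\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Invincible Strategies of Round-Robin Tournaments\\ among Forgiving Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Lin characterized the one memory strategies of the Iterated Prisoner's Dilemma (IPD) that never lose a match, and saw one of them finish next to last in a tournament. We call a strategy \emph{$N$-invincible} if it scores at least the average in every round-robin tournament with $N$ entrants, however many of them are its own copies. Payoffs are limits of expected averages. The other entrants are forgiving finite automata, a class that contains every bounded memory strategy when errors occur at a positive rate. For the IPD with $2P\le T+S<2R$ we determine the $N$-invincible strategies for every $N$. For $N=2$ they are those that never lose a match. For $N=3$ there are none. For $N\ge4$ they exist, and a strategy is $N$-invincible iff it earns $R$ against itself and satisfies two explicit inequalities against each opponent separately. In every finite symmetric two-player game we show that $N$-invincible strategies exist for all $N\ne3$, and we give an exact criterion for $N=3$. For $N\ge 4$ our strategies use unbounded memory, which is unavoidable in the IPD with errors.
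\end{abstract}

\section{Introduction}

In the Prisoner's Dilemma each of two players either cooperates ($C$) or defects ($D$), and is paid according to Table~\ref{PD}, where $T>R>P>S$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $(R,R)$ & $(S,T)$\\ \hline
$D$ & $(T,S)$ & $(P,P)$\\ \hline
\end{tabular}
\caption{Prisoner's Dilemma}\label{PD}
\end{table}

Since Axelrod \cite{axelrod}, strategies for the iterated game have been compared in round-robin tournaments. Press and Dyson \cite{pd} found extortionate strategies, which keep a fixed multiple of their co-player's surplus over $P$. In the tournament of Stewart and Plotkin \cite{sp12} an extortioner won most of its matches and scored badly. Wang and Lin \cite{wl17} explained the wins. They called a strategy invincible if it never loses a match, and showed that, degenerate cases aside, a one memory strategy $(p_{CC},p_{CD},p_{DC},p_{DD})$ is invincible iff $p_{DD}=0$ and $p_{CD}+p_{DC}\le1$. The invincible strategy in their own tournament won 16 of its 18 matches and finished 18th of 19. They proposed looking for invincible strategies with high payoffs, and noted that what is known about scores depends on the choice of co-players.

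A guarantee on scores that holds for every choice of co-players faces an obvious difficulty. A player who never yields to an extortioner falls behind the entrants who do. A player who always yields enriches the extortioner, and does so many times over if many entrants are its own copies. During a match it cannot see which situation it is in.

In this paper we determine when such a guarantee is possible, and which strategies provide it. A strategy is \emph{$N$-invincible} if it never scores below the average in a tournament with $N$ entrants, made up of its own copies and forgiving finite automata (Definitions~\ref{def:forgiving} and~\ref{def:inv}). For $N=2$ this is the notion of Wang and Lin, restricted to these opponents. We write $N=\infty$ for tournaments of arbitrary size in which each entrant also meets its twin.

Let $\pi(p,q)$ be the long-run average payoff of $p$ against $q$. For $N\ge3$ define the \emph{relative payoff}
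\begin{equation}\label{rel}
\pi_N(p,q)=\pi(p,q)+\frac{\pi(p,q)-\pi(q,p)}{N-2},\qquad \pi_\infty=\pi .
\end{equation}
The pairs $(x,y)$ of relative payoffs that can be reached against a forgiving automaton $q$, where $y$ goes to $q$, form a polygon $F_N(q)$. Our results are as follows.

\begin{itemize}
\item In the IPD with $2P\le T+S<2R$, and for $4\le N\le\infty$, a strategy $\sigma$ is $N$-invincible iff $\pi(\sigma,\sigma)=R$ and, for every forgiving $q$,
\[
\pi_N(q,\sigma)\le R,\qquad
\pi_N(\sigma,q)\ge\max\{x-(P-y)^+:(x,y)\in F_N(q),\ y\le R\}
\]
(Theorem~\ref{thm:main}). So a requirement on all tournaments reduces to a linear program for each opponent.
\item In every finite symmetric two-player game, $N$-invincible strategies exist for all $N\ne3$ (Theorem~\ref{thm:exist}). For $N=3$ they exist iff the game allows no extortion in a precise sense, and in the above IPD they do not exist (Theorem~\ref{thm:three}).
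\item In that IPD without errors, invincibility dictates how much extortion to accept, and no strategy is invincible for two different values of $N$ (Corollary~\ref{cor:extort}).
\item In the Moran process with fitness affine in the score, $K$ copies of an $N$-invincible strategy take over with probability at least $K/N$, whichever forgiving automata make up the rest (Corollary~\ref{cor:moran}).
\end{itemize}

Section~2 gives the model and earlier work. Section~3 studies what can be achieved against a single automaton. Section~4 proves the main theorems and examines the edge cases, and Section~5 applies the theorems to pairwise competition and to evolution.

\section{Background}

\subsection{Iterated Prisoner's Dilemma}

We work with a symmetric two-player game with a finite set $A$ of at least two actions. In each round, independently for each player, the intended action is replaced by a uniformly random one with probability $\varepsilon\in[0,1)$. The realized actions are public and determine the payoffs. Let $u(a,b)$ be the expected payoff of a player who intends $a$ when the other intends $b$, extended bilinearly to mixed actions.

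A strategy maps the realized history of the current match to a mixed action. We also describe strategies that use private random choices. Such a strategy is equivalent to the one that plays the conditional law of its intended action given the realized history. The payoff of $p$ against $q$ is
\[
\pi(p,q)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[\text{payoff of $p$ in round $t$}],
\]
when the limit exists. Put $R=\frac12\max_{a,b}(u(a,b)+u(b,a))$, so that $\pi(p,q)+\pi(q,p)\le2R$. The zero-sum game $u(a,b)-u(b,a)$ has value $0$, and we call an optimal mixed action $\alpha$ of it \emph{safe}. Then $u(b,\alpha)\le u(\alpha,b)$, and hence $u(b,\alpha)\le R$, for all $b$.

By the IPD we always mean the game of Table~\ref{PD} with
\begin{equation}\label{ipd}
T>R>P>S,\qquad 2P\le T+S<2R .
\end{equation}
Errors preserve (\ref{ipd}). Indeed $D$ stays strictly dominant, and the sum of the two payoffs is nondecreasing in each player's probability of $C$, strictly so if the other intends $C$. We therefore let $R,S,T,P$ denote the values of $u$.

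\subsection{Tournaments of IPD}

In a tournament every two entrants play one match, and an entrant's \emph{score} is the sum of its payoffs. In a tournament \emph{with twins}, as in Axelrod's, each entrant also receives its payoff against a copy of itself.

Strategies that never lose a match are also called unbeatable \cite{dos} or rivals \cite{hts}, and Wang and Lin later studied the nice ones \cite{wl20}. Good strategies \cite{akin}, generous zero determinant strategies \cite{sp13} and friendly rivals \cite{mb} resist invasion once they are established. These results do not say that the strategy does well when it is rare.

Doing at least as well as the average at every frequency is a strong form of Hamilton's unbeatability \cite{hamilton}. Against unrestricted opponents the known results are negative or local. No pure strategy is evolutionarily stable \cite{bl}, and the most robust strategies need a majority \cite{bs}. With rare errors, win-stay lose-shift has a basin of attraction of uniform size \cite{dp}.

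The closest work that we know is by Lee, Harper and Fryer \cite{lhf} and by Hutter \cite{hutter}. The former simulate a player that infers its opponent's strategy, recognizes its own copies and estimates their share. They conjecture that in large populations it resists every one memory strategy, and invades it at least neutrally apart from exceptions at low noise or weak selection. Hutter designs a strategy that adapts to a one memory opponent unless the best response would give that opponent more than $R$. The same threshold appears in our Theorem~\ref{thm:learn}.

Weighting an opponent's payoff by $-1/(N-1)$, as (\ref{rel}) does up to scale, is due to Schaffer \cite{schaffer}. Learning by alternating exploration and exploitation is standard \cite{ps,dfm}, as are occupation measures \cite{altman}.

\section{Finite Memory Strategies}

An \emph{automaton} has finitely many states, an initial state, a mixed action $q_s$ for each state $s$, and a next state determined by the current state and the two realized actions. Two automata generate a finite Markov chain, so their payoffs exist.

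\begin{definition}[Forgiving Automaton]\label{def:forgiving}
An automaton is \emph{forgiving} if it has a set of states, its \emph{core}, with two properties. Against every co-player it almost surely enters the core and stays there. From any state of the core, the co-player can lead it to any other with positive probability.
\end{definition}

If $\varepsilon>0$, every strategy that depends only on the last $m$ rounds is forgiving, for every $m$. If $\varepsilon=0$, Tit-for-Tat, win-stay lose-shift, Always Cooperate and Always Defect are forgiving, while the grim trigger is not. A strategy that starts afresh every $L$ rounds is always a forgiving automaton, whose states are the possible histories within a cycle.

In this section we subtract $R$ from all payoffs, so that $R=0$. Distances are in the maximum norm. In a payoff pair against $q$, the second coordinate goes to $q$. Constants in $O(\cdot)$ may depend on the game and on $q$.

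\subsection{Feasible Payoffs}

Let $q$ be forgiving. Consider the probability vectors $z(s,a)$, indexed by core states $s$ and actions $a$ of the co-player, that satisfy
\begin{equation}\label{balance}
\sum_a z(s',a)=\sum_{s,a}z(s,a)\Pr(s'\mid s,a)\quad\text{for all }s'.
\end{equation}
They form a nonempty polytope. Let $F(q)$ be its image under $z\mapsto\sum z(s,a)\,(u(a,q_s),u(q_s,a))$. This is a convex polygon, possibly degenerate.

\begin{lemma}\label{lem:F}
Suppose that $q$ starts in its core.
\begin{enumerate}
\item For any co-player, the expected average payoff pair over $n$ rounds is within $O(1/n)$ of $F(q)$.
\item For each vertex $v$ of $F(q)$ there is a rule, assigning a mixed action to each core state, under which the average payoff pair over $n$ rounds has mean square distance $O(1/n)$ from $v$.
\end{enumerate}
From any start, $(\pi(p,q),\pi(q,p))\in F(q)$ whenever these limits exist.
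\end{lemma}

\begin{proof}
The expected frequencies of the pairs $(s,a)$ satisfy (\ref{balance}) up to $1/n$. Hoffman's theorem \cite{hoffman} says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. This gives part 1. The last claim follows because $q$ enters its core almost surely.

For part 2, choose a vertex $z$ of the polytope with image $v$. Play $a$ with probability proportional to $z(s,a)$ at the states that $z$ charges, and play uniformly elsewhere. The charged states form a union of recurrent classes, and there is only one class because $z$ is a vertex. Every other core state leads to it. A finite chain with a single recurrent class satisfies the stated bound.
\end{proof}

We will often use the following device. Let $\varphi$ be an affine function of the payoff pair, and let $\alpha$ be a mixed action under which $\mathbb E\varphi\le0$ whatever the co-player does. A player \emph{guards $\varphi$ at level $\delta$} during a phase of $L$ rounds if, once the running total of $\varphi$ exceeds $\delta L$, it plays $\alpha$ for the rest of the phase.

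\begin{lemma}\label{lem:guard}
Against any co-player, the expected average of $\varphi$ over the phase is at most $\delta+O(1/L)$. Suppose that without the guard the phase consists of $J$ equal blocks, and that given the past each block has expected average $\varphi$ at most $\delta'$, where $0\le\delta'<\delta$. Then the guard fires with probability $O(J^{-1}(\delta-\delta')^{-2})$.
\end{lemma}

\begin{proof}
The total is at most $\delta L+O(1)$ when the guard fires or the phase ends, and after the guard fires it does not grow in expectation. For the second claim, firing requires the martingale of centered block averages to exceed $J(\delta-\delta')-O(1)$. Apply Kolmogorov's inequality.
\end{proof}

\subsection{Capped Best Responses}

Let $k\ge1$, and let $e$ be a pure strategy for a game of $k^4$ rounds. The corresponding \emph{probe} plays a block of $k^4+k$ rounds as follows. It draws $U$ uniformly from $\{1,\dots,k\}$, plays uniformly for $U$ rounds, runs $e$ from its beginning, and plays uniformly for the last $k-U$ rounds. Let $B_k$ be the finite set of probes. It does not depend on the opponent.

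\begin{lemma}\label{lem:probe}
For each forgiving $q$ there are points $v_k(b)$, $b\in B_k$, with two properties.
\begin{enumerate}
\item From any core state, the expected average payoff pair of $b$ is within $O(1/k)$ of $v_k(b)$, uniformly in $b$.
\item The convex hull of these points is within Hausdorff distance $O(1/k)$ of $F(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under uniform play the core is an irreducible chain. Let $v_k(b)$ be the expected average pair of $e$ when $q$ starts from the stationary distribution of this chain. Ces\`aro averages converge to that distribution at rate $O(1/k)$, which gives part 1. By Lemma~\ref{lem:F}, each $v_k(b)$ is within $O(1/k)$ of $F(q)$.

It remains to approximate a vertex $v$ of $F(q)$ by a mixture of pure strategies. Split the $k^4$ rounds into $k$ periods of length $k^3$. Guess the state of $q$ uniformly in the core, update the guess by the transitions of $q$, and play the rule of Lemma~\ref{lem:F} at the guessed state (arbitrarily if the guess leaves the core). A period \emph{fails} if its average is more than $1/k$ from $v$. After each failure, draw a fresh guess.

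A correct guess stays correct. By Chebyshev's inequality, a period that starts with a correct guess fails with probability $O(1/k)$, so the expected number of such failures is $O(1)$. Hence the expected number of correct guesses drawn is $O(1)$. Each fresh guess is correct with a fixed positive probability, so the expected numbers of guesses and of failures are $O(1)$ too. The expected average is therefore within $O(1/k)$ of $v$.
\end{proof}

The polygon $F(q)$ contains $(\pi(q,q),\pi(q,q))$, and $\pi(q,q)\le R$. So we can define
\[
f(q)=\max\{x:(x,y)\in F(q),\ y\le R\}.
\]
Let $h(q)$ be the least $y$ among the maximizers. With $R=0$, linear programming duality gives $\lambda\ge0$ such that
\begin{equation}\label{dual}
f(q)\ge x-\lambda y\quad\text{for all }(x,y)\in F(q).
\end{equation}

\begin{theorem}\label{thm:learn}
Every finite symmetric game has a strategy $\sigma^*$ with the following properties.
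\begin{enumerate}
\item $\pi(\sigma^*,q)=f(q)$ and $\pi(q,\sigma^*)=h(q)\le R$ for every forgiving $q$.
\item $\pi(\sigma^*,\sigma^*)=R$.
\item Against $\sigma^*$, the expected average payoff of any strategy whatever has upper limit at most $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The strategy.} Fix $a^*,b^*$ with $u(a^*,b^*)+u(b^*,a^*)=0$. First play uniformly until the two realized actions differ, which happens almost surely. Take role 1 if one's own action comes first in a fixed order of $A$, and role 2 otherwise. The \emph{default} probe of role 1 uses $a^*$ for the first half of its $k^4$ rounds and $b^*$ for the second half. That of role 2 does the reverse. Put
\[
\Phi_k(x,y)=x-k^{-1/3}y-k^{1/3}y^+ .
\]
The rest of the match is divided into epochs. An epoch of level $k$ has three steps.

\emph{Explore.} Go through $B_k$ in a fixed order, and then through the default as an extra entry. Play each entry $k^3(|B_k|+1)$ times, and take its average payoff pair as its estimate.

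\emph{Choose.} Find a mixture over $B_k$ whose estimate maximizes $\Phi_k$. If the estimate of the extra entry is within $k^{-1/2}$ of this maximum in $\Phi_k$, choose the default. Otherwise choose the mixture.

\emph{Exploit.} Play independent draws from the choice, for $k$ times as many blocks as were explored. Guard the co-player's payoff at level $k^{-1/4}$, using a safe action.

Let $E_k$ be the length of such an epoch. Level $k$ is repeated $kE_{k+1}$ times before level $k+1$ begins. Each epoch is then a vanishing fraction of the time before it, so it suffices to find the limit of the expected average over an epoch.

\textbf{Part 3.} By Lemma~\ref{lem:guard}, the co-player's expected average over an epoch is at most $k^{-1/4}+O(1/k)$.

\textbf{Part 1.} With probability tending to one the epoch starts in the core of $q$. Given that, Lemma~\ref{lem:probe}, Chebyshev's inequality for martingales and a union bound put every estimate within $O(1/k)$ of its $v_k(b)$, with probability $1-O(1/k)$. Assume this event. The function $\Phi_k$ has Lipschitz constant $O(k^{1/3})$. So, given the past, each draw from the choice has expected average within $O(1/k)$ of a point $(x,y)\in F(q)$ with
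\begin{equation}\label{near}
x-k^{-1/3}y-k^{1/3}y^+\ \ge\ f-k^{-1/3}h-O(k^{-1/2}),
\end{equation}
where $f=f(q)$ and $h=h(q)$. Hence $y^+=O(k^{-1/3})$ and $x\ge f-O(k^{-1/3})$. By (\ref{dual}), $x\le f+\lambda y^+$. Once $k^{1/3}\ge\lambda$, (\ref{near}) therefore gives $y\le h+O(k^{-1/6})$.

The only point of $F(q)$ with $x\ge f$ and $y\le h$ is $(f,h)$. By compactness, $(x,y)$ tends to it uniformly as $k\to\infty$. Since $y^+=O(k^{-1/3})$, Lemma~\ref{lem:guard} shows that the guard fires with vanishing probability.

\textbf{Part 2.} Two copies take opposite roles and start their epochs together. While going through $B_k$ they use the same probe at the same time. By symmetry each such entry has expected pair $(z,z)$ with $z\le0$, and $\Phi_k(z,z)\le0$. The two defaults together give an expected pair within $O(1/k)$ of $(0,0)$. So with probability $1-O(1/k)$, for both copies, the maximum of $\Phi_k$ is at most $O(k^{-2/3})$ and the extra entry has value at least $-O(k^{-2/3})$. For large $k$ both then choose the default, and the guards fire with vanishing probability.
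\end{proof}

\section{Invincible Strategies}

\subsection{Scores}

\begin{definition}[$N$-Invincible Strategy]\label{def:inv}
Let $\sigma$ be a strategy whose matches against itself and against forgiving automata have limit payoffs. For $2\le N<\infty$, it is \emph{$N$-invincible} if its score is at least the average score in every tournament of $N$ entrants that consists of $K\ge1$ copies of $\sigma$ and $N-K$ forgiving automata. It is \emph{$\infty$-invincible} if the same holds in all such tournaments with twins, of every size.
\end{definition}

A $2$-invincible strategy is one that loses no match to a forgiving automaton. Always playing a safe action is an example.

From now on let $N\ge3$. The relative payoff $\pi_N$ is the ordinary payoff of the symmetric game
\[
u_N(a,b)=u(a,b)+\frac{u(a,b)-u(b,a)}{N-2},\qquad u_\infty=u.
\]
This game has the same payoff sums as $u$, and so the same $R$. If $u$ is an IPD, then $u_N$ satisfies (\ref{ipd}) with the same $R$ and $P$. Let $F_N(q)$ be the polygon of $q$ in the game $u_N$.

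Suppose that the other entrants are $q_1,\dots,q_M$, not necessarily distinct. Write
\[
r=\pi(\sigma,\sigma),\quad \xi_j=\pi_N(\sigma,q_j),\quad \eta_j=\pi_N(q_j,\sigma),\quad \pi_{ij}=\pi_N(q_i,q_j).
\]
Let $\bar\xi$ and $\bar\eta$ be the means over $j$. Let $\bar\pi$ be the mean of $\pi_{ij}$ over $i\ne j$, and $\hat\pi$ its mean over all $i,j$. The score of $\sigma$ is at least the average iff it is at least the mean score of the $q_j$. The difference between these two is
\begin{align}
\Delta&=(M-1)(\bar\xi-\bar\pi)+(K-1)(r-\bar\eta) &&(N=K+M<\infty),\label{adv}\\
\Delta&=M(\bar\xi-\hat\pi)+K(r-\bar\eta) &&(N=\infty).\label{advinf}
\end{align}
For $M=1$ the first term of (\ref{adv}) is $0$. To check (\ref{adv}), let $\bar x,\bar y$ be the means of $\pi(\sigma,q_j)$ and $\pi(q_j,\sigma)$. Then $\Delta=(K-1)r+M\bar x-K\bar y-(M-1)\bar\pi$. Since $(M-1)+(K-1)=N-2$, we also have $(M-1)\bar\xi-(K-1)\bar\eta=M\bar x-K\bar y$.

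Take $M=1$, and let $K\to\infty$ if $N=\infty$. This shows that every $N$-invincible $\sigma$ satisfies
\begin{equation}\label{cap}
\pi_N(q,\sigma)\le r\le R\quad\text{for all forgiving }q.
\end{equation}

In all proofs in this section we work in the game $u_N$ and subtract $R$ from all payoffs.

\begin{lemma}\label{lem:key}
Let $4\le N\le\infty$, and suppose that $r=0$ and $\eta_j\le0$ for all $j$. Suppose that there are numbers $\lambda_j\ge0$ and $a_{ij}$ such that, for all $i,j$ including $i=j$,
\begin{equation}\label{hyp}
a_{ij}+a_{ji}=\pi_{ij}+\pi_{ji},\qquad \xi_j\ge a_{ij}-\lambda_ja_{ji}.
\end{equation}
Then $\Delta\ge0$.
\end{lemma}

\begin{proof}
Note that $a_{ij}+a_{ji}\le0$. Taking $i=j$ in (\ref{hyp}) shows that
\begin{equation}\label{diag}
\lambda_j>1\ \Longrightarrow\ \xi_j\ge0 .
\end{equation}
First let $N$ be finite. The case $M=1$ is immediate.

\emph{The case $M\ge3$.} We show that $\bar\xi\ge\bar\pi$. Put $w_i=1+\lambda_i$. Multiply the inequality for $(i,j)$ by $w_i$ and the one for $(j,i)$ by $w_j$, add, and divide by $w_iw_j$. This gives
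\begin{equation}\label{pair}
\frac{\xi_i}{w_i}+\frac{\xi_j}{w_j}\ \ge\ \frac{1-\lambda_i\lambda_j}{w_iw_j}\,(a_{ij}+a_{ji}).
\end{equation}
Let $\ell_i=\min(\lambda_i,1)$, and for $i\ne j$ let
\[
\tau_{ij}=1+\ell_i+\ell_j-\frac1{M-2}\sum_{m\ne i,j}\ell_m .
\]
These weights are symmetric, they satisfy $0\le\tau_{ij}\le w_iw_j$, and $\sum_{j\ne i}\tau_{ij}=(M-1)(1+\ell_i)$. After multiplying (\ref{pair}) by $\tau_{ij}$, the coefficient of the nonpositive number $a_{ij}+a_{ji}$ is at most $1$. Summing over unordered pairs gives
\[
(M-1)\sum_i\frac{1+\ell_i}{1+\lambda_i}\,\xi_i\ \ge\ \sum_{i\ne j}a_{ij}=M(M-1)\bar\pi .
\]
The $i$th summand on the left equals $\xi_i$ if $\lambda_i\le1$, and is at most $\xi_i$ otherwise by (\ref{diag}). So $\bar\xi\ge\bar\pi$, and $\Delta\ge0$.

\emph{The case $M=2$.} Here $K-1=N-3\ge1$, so
\[
2\Delta\ge\xi_1+\xi_2-\eta_1-\eta_2-(a+b),
\]
where $a=a_{12}$ and $b=a_{21}$. We may assume $a\ge b$, so $b\le0$ and $\xi_2\ge a-\lambda_2b\ge a$. If $a\le0$, then likewise $\xi_1\ge b$, and we are done.

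Let $a>0$. Since $\xi_2+\eta_2\le0$, we have $-\eta_2\ge a$. Also $\xi_1\ge b-a$, by (\ref{hyp}) if $\lambda_1\le1$ and by (\ref{diag}) otherwise. So $\xi_1+\xi_2-\eta_1-\eta_2\ge(b-a)+2a=a+b$.

\emph{The case $N=\infty$.} The proof of $\bar\xi\ge\bar\pi$ used only (\ref{hyp}) and $M\ge3$. Apply it with every $q_j$ repeated $m$ times and let $m\to\infty$. This gives $\bar\xi\ge\hat\pi$.
\end{proof}

\subsection{Invincible Strategies}

\begin{theorem}\label{thm:exist}
Every finite symmetric game has an $N$-invincible strategy for $N=2$ and for each $N$ with $4\le N\le\infty$.
\end{theorem}

\begin{proof}
We have dealt with $N=2$. Otherwise take the strategy $\sigma^*$ of Theorem~\ref{thm:learn} for the game $u_N$. By Lemma~\ref{lem:F}, $(\pi_{ij},\pi_{ji})\in F_N(q_j)$. So (\ref{dual}) gives (\ref{hyp}) with $a_{ij}=\pi_{ij}$, and Lemma~\ref{lem:key} applies.
\end{proof}

By part 3 of Theorem~\ref{thm:learn}, this strategy also keeps its guarantee when there is a single other entrant with an arbitrary strategy, provided that the payoffs exist.

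To find all invincible strategies of the IPD we need opponents that leave no slack. The next lemma builds an automaton that obtains a prescribed outcome against $q$, while nobody does much better against it than it does against itself.

\begin{lemma}\label{lem:anchor}
Consider an IPD with payoff function $\pi$. Let $q$ be forgiving, let $(x,y)\in F(q)$ with $y\le R$, and put $c=\max(y,P)$. For each $\delta>0$ there is a forgiving automaton $p$ such that
\begin{enumerate}
\item $\pi(\sigma,p)\le c+5\delta$ for every $\sigma$ for which the limit exists;
\item $\pi(p,p)\ge c-4\delta$;
\item $\pi(p,q)+\pi(q,p)\ge x+y-3\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:probe}, for large $k$ there is a mixture $b$ of probes whose expected average against $q$ is within $\delta$ of $(x,y)$ from every core state. Since $P\le c\le R$, there is a mixed action $\gamma$ that earns $c$ against itself.

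The automaton $p$ works in cycles and starts afresh in each. A cycle consists of a test of $J$ blocks of $b$, followed by a main phase that is $J$ times as long. The test \emph{passes} if its average pair is within $2\delta$ of $(x,y)$ or of $(y,x)$. In the main phase $p$ continues with $b$ if the test passed, and plays $\gamma$ otherwise. During the main phase it guards the co-player's payoff minus $c$ at level $4\delta$, using $D$. This is allowed because nobody expects more than $P\le c$ against $D$. We take $J$ large, and Lemma~\ref{lem:guard} gives part 1.

Against $q$, in a cycle that starts in the core, the test passes with probability tending to one as $J\to\infty$. In each block $q$ expects at most $c+\delta$ per round, so the guard fires with vanishing probability. This gives part 3.

Against itself, $p$ plays independent test blocks with some mean $(z,z)$, and $z\ge P$ by (\ref{ipd}). The two copies see mirror images of the same average, so both tests pass or both fail. If they fail, both expect $c$. With probability tending to one the test average is within $\delta$ of $(z,z)$. In that event a pass implies $|z-y|\le3\delta$, and so
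\[
|z-c|=|\max(z,P)-\max(y,P)|\le3\delta .
\]
In either case the guards fire with vanishing probability. This gives part 2.
\end{proof}

For a forgiving $q$ in the IPD define
\[
g_N(q)=\max\{x-(P-y)^+:(x,y)\in F_N(q),\ y\le R\}.
\]
This is the capped best response value, except that no credit is given for gains made by pushing $q$ below $P$. We can now state the characterization.

\begin{theorem}\label{thm:main}
Consider the IPD (\ref{ipd}) with any error rate $\varepsilon\in[0,1)$, and let $4\le N\le\infty$. A strategy $\sigma$ with limit payoffs as in Definition~\ref{def:inv} is $N$-invincible iff $\pi(\sigma,\sigma)=R$ and, for every forgiving $q$,
\[
\pi_N(q,\sigma)\le R\qquad\text{and}\qquad\pi_N(\sigma,q)\ge g_N(q).
\]
\end{theorem}

\begin{proof}
\textbf{Necessity.} The first inequality is (\ref{cap}). For the second, fix $(x,y)\in F_N(q)$ with $y\le0$, and take $c$ and $p$ from Lemma~\ref{lem:anchor} for the game $u_N$. Let the other entrants be $q$ and $M-1$ copies of $p$.

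If $N$ is finite, take $K=1$ and $M=N-1$. Then (\ref{adv}) gives
\[
\pi_N(\sigma,q)+(M-1)\pi_N(\sigma,p)\ \ge\ \pi_N(p,q)+\pi_N(q,p)+(M-2)\pi_N(p,p).
\]
Letting $\delta\to0$ yields $\pi_N(\sigma,q)\ge x+y-c$.

If $N=\infty$, repeating the other entrants many times in (\ref{advinf}) shows that $\bar\xi\ge\hat\pi$. Letting $\delta\to0$ yields
\[
\pi(\sigma,q)\ \ge\ \frac{\pi(q,q)+(M-1)(x+y-c)}{M},
\]
and we let $M\to\infty$. In both cases we obtain the bound $x+y-c=x-(P-y)^+$, as required.

It remains to show that $r=0$. Let $q$ cooperate in cycles of length $L$, and in each cycle guard the co-player's payoff minus its own at level $\delta$, using $D$. For large $L$, Lemma~\ref{lem:guard} gives $\pi_N(q,q)\ge-\delta$ and $\pi_N(\sigma,q)-\pi_N(q,\sigma)\le2\delta$. Since $P\le\pi_N(q,q)\le0$, we have $\pi_N(\sigma,q)\ge g_N(q)\ge\pi_N(q,q)$. So by (\ref{cap}), $0\ge r\ge\pi_N(q,\sigma)\ge-3\delta$ for every $\delta>0$.

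\textbf{Sufficiency.} We verify (\ref{hyp}). Consider the polyhedron
\[
G_j=\{(x-t,\,y+t):(x,y)\in F_N(q_j),\ t\ge0,\ y+t\ge P\}.
\]
Then $g_N(q_j)=\max\{x:(x,y)\in G_j,\ y\le0\}$. By duality there is $\lambda_j\ge0$ such that
\[
\xi_j\ge g_N(q_j)\ge x-\lambda_jy\quad\text{for all }(x,y)\in G_j .
\]
Put $s_{ij}=\pi_{ij}+\pi_{ji}$. By (\ref{ipd}), $s_{ij}\ge2P$, so at most one of $\pi_{ij},\pi_{ji}$ is below $P$. Define
\[
(a_{ij},a_{ji})=
\begin{cases}
(s_{ij}-P,\ P) & \text{if }\pi_{ji}<P,\\
(P,\ s_{ij}-P) & \text{if }\pi_{ij}<P,\\
(\pi_{ij},\ \pi_{ji}) & \text{otherwise.}
\end{cases}
\]
In the first and third cases $(a_{ij},a_{ji})\in G_j$, which gives (\ref{hyp}).

In the second case, let $(x,y)\in F_N(q_j)$ be the outcome of Always Defect against $q_j$. Then $y\le P$ and $x+y\ge2P$, so $(x+y-P,P)\in G_j$. Therefore
\[
\xi_j\ge x+y-P-\lambda_jP\ \ge\ a_{ij}-\lambda_ja_{ji},
\]
because $a_{ij}=P\le a_{ji}$. Lemma~\ref{lem:key} completes the proof.
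\end{proof}

\subsection{Edge Cases}

\textbf{Case 1. Three entrants.} The case $M=2$ of Lemma~\ref{lem:key} needed a second copy of $\sigma$. For $N=3$ there is none, and the conclusion can fail. For $\theta>0$ let
\[
V(\theta)=\min_\alpha\max_b\,\bigl(u_3(b,\alpha)-\theta u_3(\alpha,b)\bigr),
\]
where $\alpha$ ranges over mixed actions. Say that the game \emph{allows extortion} if, for some $\theta>0$, some point $(x,y)$ in the convex hull of the payoff pairs of $u_3$ satisfies $y>R$ and $x-\theta y\ge V(\theta)$. Such a point lets a player ask for more than $R$ and charge its co-player for any refusal.

\begin{theorem}\label{thm:three}
A finite symmetric game has a $3$-invincible strategy iff it does not allow extortion. The IPD (\ref{ipd}) has no $3$-invincible strategy, for any $\varepsilon\in[0,1)$.
\end{theorem}

\begin{proof}
The condition is unchanged by subtracting $R$ from all payoffs. By (\ref{adv}), $\sigma$ is $3$-invincible iff (\ref{cap}) holds and, for all forgiving $p$ and $q$,
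\begin{equation}\label{three}
\pi_3(\sigma,p)+\pi_3(\sigma,q)\ge\pi_3(p,q)+\pi_3(q,p).
\end{equation}

\textbf{Necessity.} Suppose that $\theta$ and $(x,y)$ witness extortion, and let $\delta>0$. Choose a finite pattern of action pairs whose average payoffs are very close to $y$ for the first player and $x$ for the second. Automata $p$ and $q$ play the first and second part, in cycles of $J$ repetitions of the pattern.

In each cycle both use a guard at level $\delta$. The automaton $p$ guards
\[
(\text{co-player's payoff})-\theta\,(\text{own payoff})-(x-\theta y),
\]
using an action that attains $V(\theta)$. The automaton $q$ guards the co-player's payoff minus $y$, using a safe action. If the pattern is close enough and $J$ is large, Lemma~\ref{lem:guard} shows that the right side of (\ref{three}) is at least $x+y-\delta$. With (\ref{cap}) it also gives
\[
\pi_3(\sigma,p)\le x-\theta y+\theta\pi_3(p,\sigma)+2\delta\le x-\theta y+2\delta,\qquad \pi_3(\sigma,q)\le y+2\delta .
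\]
This contradicts (\ref{three}) when $5\delta<\theta y$.

\textbf{Sufficiency.} Let $q$ be forgiving, and let $(x,y)$ maximize $x$ over $F_3(q)$, with $y$ least among the maximizers. Since $F_3(q)$ is a polygon, this point also maximizes $x-\theta y$ for small $\theta>0$. A co-player who tracks the state of $q$ and maximizes this quantity in each round obtains at least $V(\theta)$. So $x-\theta y\ge V(\theta)$, and if the game does not allow extortion then $y\le0$.

Thus the strategy $\sigma^*$ for $u_3$ is an unconstrained best response to every forgiving automaton. This gives (\ref{three}), and Theorem~\ref{thm:learn} gives (\ref{cap}).

\textbf{The IPD.} Let $S<P<0<T$ be the payoffs of $u_3$. Take $(x,y)=(tS,tT)$, with $t>0$ so small that $x>P$, and put $\theta=(x-P)/(y-P)$. The action $D$ shows that
\[
V(\theta)\le\max\{(1-\theta)P,\ S-\theta T\}=(1-\theta)P=x-\theta y .\qedhere
\]
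\end{proof}

\noindent\textbf{Case 2. Unforgiving opponents.} Some restriction on the opponents is needed. Let $\varepsilon=0$, $(R,S,T,P)=(3,0,5,1)$ and $3\le N\le\infty$, and admit the grim trigger as an entrant. Alone among grim triggers, $\sigma$ needs relative payoff $3$, so almost surely it never defects first. Its relative payoff is then $3$ against Always Cooperate and at most $1$ against Always Defect.

For finite $N$, let the others be one cooperator and $M-1=N-2$ defectors. Then $M\bar\xi\le M+2<M+3=M\bar\pi$. For $N=\infty$, equal and large numbers of the two give $\bar\xi\le2<9/4=\hat\pi$. So no strategy is invincible.

\medskip
\noindent\textbf{Case 3. Finite memory.} In the IPD with $\varepsilon>0$ and $4\le N\le\infty$, no automaton $\sigma$ is $N$-invincible. Against Always Defect, Theorem~\ref{thm:main} requires relative payoff at least $P$, so $\sigma$ must intend $C$ with frequency zero. Because of errors, the reachable recurrent states of $\sigma$ are the same against every co-player, and $\sigma$ intends $D$ in all of them. Hence $\pi(\sigma,\sigma)=P<R$.

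\section{Pairwise Competition and Evolution}

\subsection{Pairwise Competition}

The dilemma of a player who meets an extortioner has an exact answer.

\begin{corollary}\label{cor:extort}
Consider the IPD (\ref{ipd}) with $\varepsilon=0$. Let $q$ be an extortionate strategy of Press and Dyson with factor $\chi>1$, and let $\sigma$ be $N$-invincible, $4\le N\le\infty$. If $\chi>N-1$, then $\pi(\sigma,q)=P$. If $\chi<N-1$, then
\[
\pi(\sigma,q)=P+\frac{(N-2)(R-P)}{(N-1)\chi-1},
\]
which means $P+(R-P)/\chi$ for $N=\infty$. No strategy is $N$-invincible for two different values of $N$.
\end{corollary}

\begin{proof}
The strategy $q$ has $p_{CC},p_{CD}<1$, $p_{DC}>0$ and $p_{DD}=0$, so it is forgiving. It forces the payoff pair to be $(P+d,P+\chi d)$ for some $d$ \cite{pd,akin}, and $d\ge0$ by (\ref{ipd}). Always Defect gives $d=0$, and Always Cooperate gives $P+\chi d\ge R$. The relative payoffs are
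\[
P+d\,\frac{N-1-\chi}{N-2}\qquad\text{and}\qquad P+d\,\frac{(N-1)\chi-1}{N-2}.
\]
The second is at least $P$. So Theorem~\ref{thm:main} requires $\sigma$ to maximize the first while keeping the second at most $R$, which gives the stated values.

For $\chi=2$ the required $d$ is positive and strictly increasing in $N\ge4$. A $2$-invincible strategy needs $d=0$, and $N=3$ is excluded by Theorem~\ref{thm:three}.
\end{proof}

In particular, in this setting every strategy that never loses a match, and has limit payoffs, finishes below the average in some tournament of each size $N\ge3$.

The guarantee cannot be raised from the average to first place. Take payoffs $(3,0,5,1)$, no errors and $\chi=2$. An $\infty$-invincible strategy earns $2$ against the extortioner, while Always Cooperate earns $9/4$. In a tournament with twins and many extortioners, Always Cooperate finishes ahead of it.

\subsection{Evolutionary Behaviour}

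In the Moran process, $N$ individuals play a tournament. One is chosen to reproduce with probability proportional to its fitness, and the offspring replaces a uniformly chosen individual.

\begin{corollary}\label{cor:moran}
Let $\sigma$ be $N$-invincible in a finite symmetric game, $N<\infty$. Start with $K$ copies of $\sigma$ and $N-K$ forgiving automata. Then $\sigma$ takes over with probability at least $K/N$ in each of the following cases.
\begin{enumerate}
\item Fitness is a nondecreasing affine function of the score, positive on its range. The offspring of the automata may mutate arbitrarily into other forgiving automata, with no mutation to or from $\sigma$.
\item Fitness is any positive nondecreasing function of the score, the automata are all the same, and there is no mutation.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases the fitness of $\sigma$ is always at least the mean fitness. So a copy of $\sigma$ is born with probability at least its current share, and dies with probability equal to that share. The number of copies is thus a bounded submartingale. Fitness is bounded between positive constants, so this number is almost surely absorbed at $0$ or $N$. Optional stopping gives the bound.
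\end{proof}

Taking $K=1$ and $K=N-1$ shows that $\sigma$ invades every forgiving resident at least as often as a neutral mutant, and is invaded at most as often. These are the two properties that Lee, Harper and Fryer \cite{lhf} conjectured for their player in large populations. By Theorem~\ref{thm:exist}, a different strategy has both, for each $N\ge4$ and under limit payoffs, without knowing its own share.

\section{Conclusion and Future Work}

We extended invincibility from a match to a tournament. Against forgiving automata, and with limit-average payoffs, we decided the existence of invincible strategies for every tournament size and every finite symmetric two-player game. For the IPD with $2P\le T+S<2R$ we described all of them. With four or more entrants they cooperate with their own copies, hold every opponent's relative payoff to at most $R$, and within that cap earn at least $g_N$.

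Three questions remain open. We have no characterization when $T+S<2P$, although Theorem~\ref{thm:exist} still gives existence. Our construction learns very slowly, and we do not know how small the shortfall can be made in matches of a given finite length. Finally, Lemma~\ref{lem:key} uses the fact that matches are between two players, and we do not know whether an analogue holds for games played in larger groups.

\end{document}
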